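# How deep can the root be? Consistent reconstruction of TKF91 sequences after an ancient radiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Roch showed that, on nested phylogenies of bounded height, the ancestral sequence in the TKF91 model can be estimated consistently exactly when the "big bang" condition holds. Their estimator treats shared ancestry as a nuisance and keeps one leaf per lineage. We ask what happens when all branchings stay within a bounded distance of the root but the leaves may be arbitrarily deep. For known nested trees of this kind, with known mutation parameters and a stationary root, we give a necessary and sufficient condition for consistency.

In this setting shared ancestry can reduce the number of leaves needed from superexponential to exponential in the depth. With $N$ leaves at depth $h\to\infty$, consistency on a star requires $(\log N)/h\to\infty$. It is achievable on some trees in our class if and only if $Ne^{-2(2\mu+\nu-\lambda)h}\to\infty$, where $\lambda$, $\mu$, $\nu$ are the insertion, deletion and substitution rates. The exponent comes from the Varshamov–Tenengolts checksum of coding theory, which after centering is an eigenfunction of the process. Our condition also shows that deleting one leaf from an infinite phylogeny can destroy consistency.

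## 1 Introduction

**Background.** Ancestral sequence reconstruction asks for the DNA sequence at the root of a phylogeny, given the sequences at its leaves. The classical model that includes insertions and deletions (indels) is the TKF91 process [TKF91]. Extending work of Gascuel and Steel [GS10], Fan and Roch [FR18] determined when the root can be recovered with probability tending to one as leaves are added to a tree of bounded height. The answer is the *big bang condition*: the number of lineages at every positive distance from the root must diverge. In [FR20] they gave an explicit estimator for TKF91. Its first step discards all but one leaf in each lineage, so that the remaining tree is nearly a star.

Many groups of organisms arose in a short period of speciation followed by a long period of separate evolution [WL07]. Trees of this shape raise two questions. How far can the leaves be from the root before the ancestral sequence is lost? And are the discarded leaves still dispensable?

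**Our results.** We call a tree a *radiation* if all its branch points lie within a fixed distance $H$ of the root. This class includes trees of height at most $H$ and stars with arbitrary edge lengths. Theorem 1 characterizes consistency on nested radiations, assuming a stationary root and known trees and parameters. Theorem 2 bounds the error on a single radiation. Writing $\kappa=2\mu+\nu-\lambda$, we obtain three consequences.

1. On a star, no exponential growth of the number of leaves with their depth is enough. For a chain with finitely many states some exponential growth is always enough, because the inverse of the transition matrix grows at most exponentially in time.
2. If the leaves are suitably grouped into clades, the critical growth rate is $2\kappa$. No radiation does better.
3. One leaf can decide whether the root of an infinite radiation is recoverable.

The first two statements differ for the following reason. Certain checksums of a sequence decay at rate $\kappa$, while finer features decay arbitrarily fast. A clade with about $e^{2\kappa h}$ leaves measures the checksums of its own ancestor. Mutations between the root and that ancestor change the checksums in a way that depends on the whole root sequence. These shared mutations therefore transfer quickly decaying information into slowly decaying information.

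**Further related results.** The closest results are the bounded-height theorems of [FR18, FR20]. Ho and Dinh [HD22] showed, using the two-state model on a star, that the big bang condition is not sufficient when heights are unbounded. Xue, Legried and Fan [XLF24] extended the inversion formulas of [FR20] to unknown rates. The papers [ADHR12, GZ19] treat long sequences with small indel rates on deep trees. Trace reconstruction corresponds to the star with growing sequence length; see [BVW26, Ope26] for recent bounds.

For the two-state symmetric model, the star is the most informative tree with given leaf depths [EKPS00]. This can fail for other finite-state models [Mos01, Sly11, SS13]. There, as noted above, the star still needs only exponentially many leaves.

We borrow several ideas:

- Linear estimators built from eigenfunctions go back to [KS66].
- Undoing one indel by a checksum is Levenshtein's decoder [Lev66] for the codes of [VT65].
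- Legried and Roch [LR22] follow a lineage one mutation at a time. They reconstruct whole sequences along it, whereas we have only checksums.
- Contrasts along disjoint paths are standard in comparative biology [Fel85].
- Our sequences with equal subsequence counts come from [MMS+91]. Matching such counts is used for lower bounds at high deletion rates in [CDL+23].

**Outline.** Section 2 states the results. Section 3 introduces the checksums and proves the identifiability statements we need. Section 4 contains the main proofs and Section 5 discusses what remains open. Appendix A collects elementary facts about the process, and Appendix B lists notation.

## 2 Definitions and main results

### 2.1 TKF91 process

Let $\mathcal S$ be the set of finite sequences over $\{\mathtt A,\mathtt T,\mathtt C,\mathtt G\}$. Fix rates $0<\lambda<\mu$ and $\nu>0$, and a distribution $\pi$ on the four letters with all $\pi_\sigma>0$.

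**Definition 1 (TKF91 edge process).** Each letter is deleted at rate $\mu$ and resampled from $\pi$ at rate $\nu$. Each letter, and also an immortal link at the left end, inserts a new letter with law $\pi$ immediately to its right at rate $\lambda$.

We write $(X_t)$ for the process, $P_t$ for its semigroup and $\mathcal L$ for its generator. Put
$$\gamma=\lambda/\mu,\qquad a=\mu-\lambda,\qquad b=\mu+\nu,\qquad \kappa=a+b,$$
and note that $2a<\kappa$. The stationary law is $\Pi(x)=(1-\gamma)\gamma^{|x|}\pi(x)$, where $\pi(x)=\prod_i\pi_{x_i}$.

We regard a finite rooted tree $T$ with positive edge lengths as a continuous set of points. The root $\rho$ receives a state with law $\Pi$. The edge process then runs down the tree, independently along different branches. The state at a point $g$ is $X_g$, and its *depth* $\ell_g$ is its distance from $\rho$. Every point counts as lying below itself. Integrals over a tree are with respect to length.

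### 2.2 Root reconstruction and the weighted big bang condition

The tree and the parameters are known. Let
$$\operatorname{err}(T)=\inf_F\ \mathbb P\big[F(X_{\partial T})\ne X_\rho\big],$$
where $\partial T$ is the leaf set. A sequence of trees $T^k$ admits consistent root estimators exactly when $\operatorname{err}(T^k)\to0$.

**Definition 2 (Radiation).** Fix $H>0$. An *$H$-radiation* is a finite tree whose branch points all have depth at most $H$.

As in [FR20], the sequence $(T^k)$ is *nested* if each $T^k$ consists of the paths in $T^{k+1}$ from the root to a subset of its leaves. The next definitions apply both to finite trees and to the limit $T=\bigcup_kT^k$ of a nested sequence.

- *(Weight)* A leaf $v$ has weight $w_v=e^{-2\kappa\ell_v}$. The total weight of the leaves below $g$ is $W(g)\in(0,\infty]$.

- *(Weighted length)* Let $\partial T_g(t)$ consist of the points at distance $t$ below $g$, together with the leaves below $g$ at smaller distance. For an integer $K\ge1$, set
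$$\Lambda_K(g,s)=\int_0^s\sum_{z\in\partial T_g(t)}\big(W(z)\wedge1\big)^K\,dt .$$

- *(Quiet segment)* A *segment* is a piece of positive length of a root-to-leaf path. A leaf *hangs* from a segment if its path from the root leaves the segment at an interior point. The segment is *quiet* if the leaves hanging from it have finite total weight.

- *(Core)* The *core* is the set of points $g$ such that the path $[\rho,g]$ contains no quiet segment. It contains $\rho$, and all its points have depth at most $H$.

**Definition 3 (Weighted big bang).** The limit tree satisfies the *weighted big bang condition* if at least one of the following holds:

- the core contains a leaf;
- for every $K\ge1$ and $s\in(0,1]$, the core contains a point $g$ with $\Lambda_K(g,s)=\infty$.

In the simplest cases the core is $\{\rho\}$, and the condition says that $\Lambda_K(\rho,s)=\infty$ for all $K$ and $s$.

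For bounded heights it is equivalent to the big bang condition. Indeed, the weights are then bounded below, so a big bang gives $\Lambda_K(\rho,s)=\infty$. Without a big bang the tree is finite near the root, so the core is $\{\rho\}$ and $\Lambda_K(\rho,s)<\infty$ for small $s$.

### 2.3 Main results

All statements are under the assumptions of Sections 2.1 and 2.2, with $H$ fixed.

**Theorem 1 (Characterization).** *A nested sequence of $H$-radiations admits consistent root estimators if and only if its limit satisfies the weighted big bang condition.*

**Theorem 2 (Error bounds).**

*(i) For every $\varepsilon>0$ there are $K$ and $C$ such that, for every $H$-radiation $T$ and every $s\in(0,1]$,*
$$\operatorname{err}(T)\le\varepsilon+Cs+C\,\Lambda_K(\rho,s)^{-1/2}.$$

*(ii) For every $K\ge1$ and $M<\infty$ there are $h_0,c>0$ such that $\operatorname{err}(T)\ge c$ for every $H$-radiation with $\Lambda_K(\rho,H+1)\le M$ whose leaves all have depth at least $h_0$.*

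**Corollary 1 (Prescribed depths).** *Let $t_1,t_2,\ldots>H$.*

*(i) The nested stars with these leaf depths admit consistent estimators if and only if $\sum_ie^{-Kt_i}=\infty$ for every $K$.*

*(ii) Some nested sequence of $H$-radiations with these leaf depths admits consistent estimators if and only if $\sum_ie^{-2\kappa t_i}=\infty$.*

The next statement concerns sequences of trees that are not nested.

**Corollary 2 (Contemporaneous leaves).** *Consider trees with $N_k$ leaves, all at depth $h_k\to\infty$. The stars have error tending to $0$ if and only if $(\log N_k)/h_k\to\infty$. There are $H$-radiations with error tending to $0$ if and only if $N_ke^{-2\kappa h_k}\to\infty$.*

**Corollary 3 (One leaf can matter).** *There is a nested sequence of $H$-radiations that admits consistent estimators, but no longer does once one fixed leaf is deleted.*

## 3 Key ideas in the construction of the root estimator

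This section concerns the edge process only.

**Conventions.** Constants $C,c>0$ may change from line to line. They may depend on the mutation parameters, on $H$, and on fixed sequences and exponents, but never on the tree. A function on $\mathcal S$, or a family of functions, is *tame* if it is bounded in absolute value by $C(1+|u|)^C$. For the process started at $u$ we write $\mathbb E^u$ for expectation and $\|\cdot\|_q$ for the $L^q$ norm. The notation $Y\lesssim Y'$ means $Y\le C(1+|u|)^C\,Y'$.

**Families.** The descendants of an initial letter, or of the immortal link, form a contiguous *family*. Different families evolve independently. We multiply measures on $\mathcal S$ by concatenation, and write $1$ for the unit mass at the empty sequence. The transition formulas of [TKF91], recalled in the proof of [FR20, Lemma 1], then read
$$P_t(x,\cdot)=Q\,G_{x_1}\cdots G_{x_{|x|}},\qquad G_\sigma=\eta\,1+\big(e^{-bt}\delta_\sigma+(1-\eta-e^{-bt})\pi\big)Q, \tag{1}$$
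where
$$\eta=\frac{1-e^{-at}}{1-\gamma e^{-at}},\qquad Q(u)=(1-\gamma\eta)(\gamma\eta)^{|u|}\pi(u).$$
For $t>0$ we have $e^{-bt}<1-\eta\le e^{-at}$.

**Checksums.** The *checksums* of $x$ are its length $|x|$, its letter counts $N_\sigma(x)$, and
$$D_\sigma(x)=\sum_{i:\,x_i=\sigma}(2i-|x|-1).$$
Let $\mathbf c(x)$ be the vector of all checksums.

**Lemma 1 (Eigenfunctions).** *The functions $|x|-\lambda/a$, $\;N_\sigma(x)-\pi_\sigma|x|$ and $D_\sigma(x)$ are eigenfunctions of $\mathcal L$, with eigenvalues $-a$, $-b$ and $-\kappa$ respectively.*

*Proof.* Write $n=|x|$. The first two claims follow from $\mathcal Ln=\lambda-an$ and $\mathcal LN_\sigma=-bN_\sigma+\pi_\sigma(\lambda+(\lambda+\nu)n)$.

For the third, note that $D_\sigma=\sum_{i<j}(1_{\{x_j=\sigma\}}-1_{\{x_i=\sigma\}})$. Each pair is destroyed at rate $2\mu$, so deletions contribute $-2\mu D_\sigma$. Since $\sum_i(2i-n-1)=0$, substitutions contribute $-\nu D_\sigma$.

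The term of an inserted letter sums to zero over the $n+1$ insertion positions. The term of the old letter at position $i$ increases by one for $i$ of those positions and decreases by one for the other $n+1-i$. So insertions contribute $\lambda D_\sigma$. ∎

Let $S_u(x)$ count the occurrences of $u$ as a not necessarily contiguous subsequence of $x$, and let $\mathcal V_n$ be the span of the $S_u$ with $|u|\le n$. The checksums lie in $\mathcal V_2$. By Lemma 7 in Appendix A, each $\mathcal V_n$ is invariant under $\mathcal L$. For $F\in\mathcal V_n$ we may therefore define
$$F^{(t)}=e^{-t\mathcal L}F,\qquad\text{so that}\qquad P_tF^{(t)}=F .$$
For some integer $K_0=K_0(n)\ge1$, the family $(e^{-K_0\kappa t}F^{(t)})_{t\ge0}$ is tame. By Lemma 1, $(e^{-\kappa t}f^{(t)})_{t\ge0}$ is tame when $f$ is a checksum, and $(e^{-at}f^{(t)})_{t\ge0}$ is tame when $f$ is the length.

**Lemma 2 (Undoing one mutation).** *If $x'$ is obtained from $x$ by one jump of the process, then $x'$ and $\mathbf c(x)$ determine $x$.*

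*Proof.* The counts reveal the type of the jump and the letters involved. The checksums also determine $J_\tau(x)=\sum_{i:x_i=\tau}i$. If a letter $\sigma$ was substituted, its position is $J_\sigma(x)-J_\sigma(x')$. If $\sigma$ was inserted or deleted, then $|\sum_{\tau\ne\sigma}(J_\tau(x)-J_\tau(x'))|$ is the number of letters other than $\sigma$ to its right. This identifies the affected, possibly empty, run of $\sigma$'s. ∎

The checksums of $x$ do not determine $x$, but their random fluctuations do.

**Lemma 3 (Identifiability from checksums).** *Let $x\neq y$. There is an integer $r\ge1$ with the following properties.*

*(i) For each $t\in(0,H]$, some product $\varphi$ of at most $r$ checksums satisfies $P_t\varphi(x)\ne P_t\varphi(y)$.*

*(ii) There are checksums $f_1,\dots,f_j$ with $1\le j\le r$ such that, whenever $p\ge1$ and $p+j$ is even, the function*
$$\Gamma(u)=\sum_{u'\ne u}\mathcal L(u,u')\,(|u'|-|u|)^p\prod_{i=1}^j\big(f_i(u')-f_i(u)\big)$$
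*satisfies $\Gamma(x)\ne\Gamma(y)$.*

*Proof.* (i) Fix $t>0$. We first check that the moments of $\mathbf c(X_t)$ determine its law. For a product $\psi$ of checksums, the series $\sum_nz^n\,\mathbb E^x[\psi(X_t);|X_t|=n]$ converges for $|z|<\gamma^{-1/2}$ by Lemma 7. The moments give all its derivatives at $z=1$, and hence its coefficients. For each $n$, the vector $\mathbf c$ takes only finitely many values on sequences of length $n$, so the law is determined.

Next we recover $x$ from this law, adapting the first-nucleotide computation of [FR20]. Fix a letter $\sigma$. Let $\alpha_\tau$ be the probability that the family of $\tau$ begins with $\sigma$, and $\beta_\tau$ the probability that it begins with another letter. By (1), these numbers are positive and depend only on whether $\tau=\sigma$. Their ratio differs in the two cases. Put
$$\chi(z)=\sum_{u:N_\sigma(u)=0}Q(u)z^{|u|},\qquad \zeta=z\chi(z),\qquad 0<z<1 .$$
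The law of $\mathbf c(X_t)$ determines
$$\Psi_0=\mathbb E^x\big[z^{|X_t|};N_\sigma=0\big],\qquad \Psi_1=\mathbb E^x\big[z^{|X_t|-1};N_\sigma=1,\ D_\sigma=1-|X_t|\big].$$
The second event says that $\sigma$ occurs exactly once, as the first letter. By (1), $\Psi_0=\chi(z)\prod_i(\eta+\beta_{x_i}\zeta)$. Splitting according to the family that supplies the first letter gives
$$\frac{\Psi_1}{\Psi_0}=\gamma\eta\pi_\sigma+(1-\gamma\eta)R_x(\zeta),\qquad R_x(\zeta)=\sum_i\frac{\eta^{i-1}\alpha_{x_i}}{\prod_{k\le i}(\eta+\beta_{x_k}\zeta)} .$$
Thus the rational function $R_x$ is determined. It vanishes exactly when $x$ is empty. Otherwise $\lim_{\zeta\to\infty}\zeta R_x(\zeta)=\alpha_{x_1}/\beta_{x_1}$ reveals whether $x_1=\sigma$. The identity
$$R_x=\frac{\alpha_{x_1}+\eta R_{x_2x_3\cdots}}{\eta+\beta_{x_1}\zeta}$$
lets us continue with $x_2$, and so on. Doing this for every $\sigma$ recovers $x$.

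So for each $t>0$ some product $\varphi$ separates $x$ from $y$. By Lemma 7(ii), the function $t\mapsto P_t\varphi(x)-P_t\varphi(y)$ is entire. A single $\varphi$ therefore works for all but finitely many $t\in(0,H]$, and finitely many others handle the exceptions.

(ii) Take $f_1=N_\sigma$ and $f_2=\dots=f_j=D_\sigma$. Suppose $u$ has $m$ letters other than $\sigma$. They separate runs of $\sigma$'s of lengths $n_0,\dots,n_m\ge0$.

Run $i$ gains a letter at rate $\lambda\pi_\sigma(n_i+1)$, which changes $(|u|,N_\sigma,D_\sigma)$ by $(1,1,2i-m)$. It suffers a deletion at rate $\mu n_i$, with the opposite change. No other jump contributes to $\Gamma$. Since $p+j$ is even,
$$\Gamma(u)=\sum_{i=0}^m(2i-m)^{j-1}\big((\mu+\lambda\pi_\sigma)n_i+\lambda\pi_\sigma\big).$$
For $j=1$ this equals $\mu N_\sigma+\lambda\pi_\sigma(|u|+1)$, and these four numbers determine the counts. Given the counts, the values for $j\le m+1$ determine the $n_i$ by Vandermonde inversion. Hence these values, over all $\sigma$, determine $u$. ∎

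## 4 Proofs

In Sections 4.1–4.3 we extend each leaf edge by $H+1$ and simulate the process on the extension, as in [FR20]. This adds no information and multiplies all weights by one fixed constant. Throughout, when a leaf $v$ has depth at least $H+1$, we write $\bar v$ for its ancestor at depth $H+1$. Distinct leaves have distinct such ancestors.

### 4.1 Moment bounds on a tree

We use the Burkholder–Rosenthal inequality [Bur73]. For martingale differences $d_i$ and $q\ge2$,
$$\mathbb E\Big|\sum_i d_i\Big|^q\le C_q\,\mathbb E\Big(\sum_i\mathbb E[d_i^2\mid\mathcal F_{i-1}]\Big)^{q/2}+C_q\sum_i\mathbb E|d_i|^q. \tag{2}$$
With Minkowski's inequality it gives
$$\Big\|\sum_i d_i\Big\|_q\le C\Big(\sum_i\|d_i\|_q^2\Big)^{1/2}. \tag{3}$$

**Lemma 4 (Averaging).** *Let $U_1,\dots,U_m$ be functions of the process on edge-disjoint connected subtrees, whose top points $o_i$ lie within distance $s$ below a point $o$. Suppose that the functions $m_i(u)=\mathbb E[U_i\mid X_{o_i}=u]$ and $\sigma_i^{-2}\,\mathbb E[U_i^2\mid X_{o_i}=u]$ form a tame family. Then, for probability weights $\alpha_i$ and $X_o=u$,*
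$$\Big\|\sum_i\alpha_i\big(U_i-m_i(u)\big)\Big\|_1\lesssim s+\Big(\sum_i\alpha_i^2\sigma_i^2\Big)^{1/2}.$$

*Proof.* Order the subtrees by the depths of their tops. An earlier subtree has no point below an edge of a later one, since it would then contain that edge. By the Markov property, the variables $U_i-m_i(X_{o_i})$ are therefore orthogonal. This gives the second term. The first comes from $\|m_i(X_{o_i})-m_i(u)\|_1\lesssim s$, which holds by Lemma 7. ∎

Now start the process from $u$ at a point $o$ of depth at most $H$. Give the leaves below $o$ real coefficients $p_v$ such that
$$1\le\sum_v|p_v|\le2,\qquad |p_v|\le w_v/\omega$$
for some $\omega\in(0,1]$. Put $\theta(g)=\sum_{v\text{ below }g}|p_v|$. Let $I_q=\int\theta^q$, integrated over the points below $o$ of depth at most $H+1$. Let $\mathcal G$ be the $\sigma$-field generated by the process down to depth $H+1$.

For a checksum $f$, the variable $\xi_v(f)=f^{(\ell_v-\ell_o)}(X_v)$ has mean $f(u)$. Define
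$$M(f)=\mathbb E\Big[\sum_vp_v\xi_v(f)\,\Big|\,\mathcal G\Big]=\sum_vp_v\,f^{(H+1-\ell_o)}(X_{\bar v}).$$
For checksums $f_1,\dots,f_j$, our basic statistic is
$$V=\sum_{v_1,\dots,v_j\text{ distinct}}\ \prod_{i=1}^jp_{v_i}\xi_{v_i}(f_i). \tag{4}$$

**Lemma 5 (Moments).** *Let $q\ge2$.*

*(i) For tame $F$, the variable $Z=\sum_vp_vF(X_{\bar v})$ satisfies $\|Z-\mathbb EZ\|_q^q\lesssim I_2^{q/2}+I_q$.*

*(ii) We have $\big\|\mathbb E[V\mid\mathcal G]-\prod_iM(f_i)\big\|_q\lesssim\max_v|p_v|$.*

*(iii) We have $\mathbb E[|V|^q\mid\mathcal G]\le\omega^{-jq/2}B$, where $B=C\sum_v|p_v|(1+|X_{\bar v}|)^C$.*

*Proof.* (i) Cut the tree at depth $H+1$, and put $F_g=P_{H+1-\ell_g}F$. Then $Z-\mathbb EZ=\sum_ed_e$, where for an edge $e=(g,g')$,
$$d_e=\Big(\sum_{v\text{ below }e}p_v\Big)\big(F_{g'}(X_{g'})-F_g(X_g)\big). \tag{5}$$
When ancestral edges are listed first, these are martingale differences. Let $\ell_e$ be the length of $e$ and $\theta_e$ the value of $\theta$ on it. By Lemma 7, the conditional $q$-th absolute moment of $d_e$ is at most $C\theta_e^q\ell_e(1+|X_g|)^C$. Apply (2) and Minkowski's inequality. The same proof bounds the sum of the $d_e$ over any set of edges, with the integrals restricted to that set.

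(ii) The leaves are independent given $\mathcal G$. So the difference is a sum over tuples with a repeated leaf. Its coefficients have total absolute value at most $C\max_v|p_v|$, and each multiplies a variable with $L^q$ norm $\lesssim1$.

(iii) Colour the leaves independently and uniformly with $1,\dots,j$, and let $Y_i=j\sum_{v\text{ of colour }i}p_v\xi_v(f_i)$. Then $V$ is the average of $\prod_iY_i$ over colourings.

Given $\mathcal G$, the variable $Y_i$ is a sum of independent terms and has mean $M(f_i)$. The term of $v$ has conditional $L^{jq}$ norm at most $C|p_v|w_v^{-1/2}(1+|X_{\bar v}|)^C$. Since $p_v^2/w_v\le|p_v|/\omega$, inequality (3) bounds the conditional $L^{jq}$ norm of $Y_i$ by $C\omega^{-1/2}\sum_v|p_v|(1+|X_{\bar v}|)^C$. Hölder's and Jensen's inequalities finish the proof. ∎

### 4.2 Testing with a pair of clades

The next proposition is the main step of the upper bound. Its variance bound contains the distance between the clades only to the first power. This is what makes length the right measure in $\Lambda_K$.

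**Proposition 1.** *For $x\ne y$ there is an integer $K$ with the following property. Let $z_0,z_0'$ be points of depth at most $1$, neither below the other, at distance $d_0$ from each other. Suppose that $W(z_0),W(z_0')\ge w$, where $w\in(0,1]$. Start the process at their most recent common ancestor $o$. Then some function $U$ of the leaves below $z_0$ and $z_0'$ satisfies*
$$|\mathbb E^uU|\lesssim1,\qquad \mathbb E^xU-\mathbb E^yU\ge1,\qquad \mathbb E^uU^2\lesssim\frac1{d_0\,w^{2K}} .$$

*Proof.* Let $F$ be the subsequence count of the longer of $x$ and $y$ (either one if the lengths agree), so that $F(x)\ne F(y)$. Let $K_0$ be its exponent from Section 3, take $r$ from Lemma 3, and set $K=4(r+1)K_0$. We will choose a small constant $d_*\le1$ in step (C), and afterwards a large constant $A\ge K$ in step (D).

**(A) Choosing the clades.** Discard leaves so that $W(z_0),W(z_0')\in[w/2,1]$. Among points $z$ below $z_0$ and $z'$ below $z_0'$ of depth at most $H+1$, choose a pair maximizing
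$$d\,e^{Ad}\,\omega^K,\qquad\text{where } d=\operatorname{dist}(z,z'),\quad\omega=W(z)W(z').$$
The maximum is attained at vertices of the tree cut at depth $H+1$. Comparison with $(z_0,z_0')$ gives $d\omega^K\ge c\,d_0w^{2K}$, with $c$ depending on $A$. After rescaling, it therefore suffices to find $U$ with
$$|\mathbb E^uU|\lesssim1,\qquad|\mathbb E^xU-\mathbb E^yU|\ge c,\qquad\mathbb E^uU^2\lesssim\frac1{d\,\omega^K}. \tag{6}$$

By maximality, a point $g$ at distance $t$ below $z$ and of depth at most $H+1$ satisfies
$$\frac{W(g)}{W(z)}\le(1+t/d)^{-1/K}e^{-At/K}. \tag{7}$$
The same holds for $z'$. Let $w_*$ be the largest weight of a leaf below $z$ or $z'$.

**(B) One heavy leaf.** Suppose that $w_*\ge\omega^{4(r+1)}$, and let $v$ have weight $w_*$. Then $U=F^{(\ell_v-\ell_o)}(X_v)$ has mean $F(u)$ and second moment $\lesssim w_*^{-K_0}\le\omega^{-K}$. Since $d\le2H+2$, this proves (6).

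From now on assume that $w_*<\omega^{4(r+1)}$. Each of $z,z'$ then has at least two leaves below it, and hence depth at most $H$. Taking $g=\bar v$ in (7), where now $t\ge1$, gives
$$w_v\le w_v/W(z)\le\min\{d^{1/K},e^{-A/K}\} \tag{8}$$
for $v$ below $z$, and similarly for $z'$.

**(C) Close clades: $d<d_*$.** No constant in this step depends on $A$. Put $p_v=w_v/W(z)$ below $z$, $p_v=-w_v/W(z')$ below $z'$, and $p_v=0$ elsewhere. Then $\theta=1$ along the path from $z$ to $z'$, except at $o$. At each distance below $z$ or $z'$ the values of $\theta$ sum to $1$. So (7) gives
$$I_q\le d+2\int_0^{H+1}(1+t/d)^{-(q-1)/K}dt .$$
Thus $I_2\le Cd^{1/K}$, and $I_q\le3d$ for $q\ge2K+1$. Since $\sum_vp_v=0$, each $M(f)$ is centered. Lemma 5(i), applied to $(p_v)$ and to $(|p_v|)$, yields
$$\|M(f)\|_q\lesssim d^{1/q},\qquad\|B-\mathbb EB\|_q\lesssim d^{1/q}\qquad(q\ge2K+1). \tag{9}$$

Let $f_0$ be the length, $M_0=M(f_0)$, and $\widehat M=\sum_vp_v\xi_v(f_0)$. Because $2a<\kappa$, the length is estimated much more precisely than a general checksum. Indeed, (3) applied conditionally on $\mathcal G$ gives, for every $q\geq 2$,
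$$\|\widehat M-M_0\|_q\lesssim\Big(\sum_vp_v^2w_v^{-1/2}\Big)^{1/2}\lesssim w_*^{1/4}\omega^{-1/2}\le\omega^{r/2}d^{1/(8K)}. \tag{10}$$
The last step uses $w_*^{1/8}\le\omega^{(r+1)/2}$ and (8).

Take $f_1,\dots,f_j$ from Lemma 3(ii), and let $V$ be the statistic (4). Then $\|V\|_q\lesssim\omega^{-r/2}$ for every $q$. Choose $p$ so that $R=p+j$ is even and at least $16K(r+1)$, and set
$$U=\widehat M^{\,p}\,V/d .$$

*Second moment.* By Hölder's inequality and (9),
$$\mathbb E[M_0^{2p}B]\le\mathbb EB\;\mathbb EM_0^{2p}+\|M_0\|_{2p+1}^{2p}\|B-\mathbb EB\|_{2p+1}\lesssim d .$$
Together with Lemma 5(iii) and (10), this gives $\mathbb E[\widehat M^{2p}V^2]\lesssim\omega^{-r}(d+d^{p/(4K)})\lesssim\omega^{-r}d$. The third bound in (6) follows.

*Mean.* Let $\Phi=M_0^p\prod_{i=1}^jM(f_i)$, a product of $R$ factors. We have $\|\widehat M\|_R,\|M_0\|_R\lesssim d^{1/R}$. By Hölder's inequality, (10), Lemma 5(ii) and (8),
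$$\big|\mathbb E[(\widehat M^p-M_0^p)V]\big|\lesssim d^{\frac{p-1}R+\frac1{8K}},\qquad\big|\mathbb E[M_0^pV]-\mathbb E\Phi\big|\lesssim d^{\frac pR+\frac1K}.$$
Since $(p-1)/R\ge1-1/(16K)$, it follows that
$$\big|\mathbb E^uU-\mathbb E^u\Phi/d\big|\lesssim d^{1/(16K)}. \tag{11}$$
Also $|\mathbb E^u\Phi|\lesssim d$ by (9). This proves the first bound in (6).

*Separation.* Let $u\in\{x,y\}$ and $\theta_0=d^{1/(8K+4)}$. Call an edge *thick* if $\theta_e\ge\theta_0$. The thick edges form a subtree containing the path from $z$ to $z'$. Its length is at most $\theta_0^{-(2K+1)}I_{2K+1}\le3d^{3/4}$.

Define $\Phi'$ like $\Phi$, but keep only thick edges in the expansion (5) of each factor. The omitted part of a factor has $R$-th moment $O(I_2^{R/2}+\theta_0I_{R-1})=O(\theta_0d)$. The retained part still obeys (9). Hölder's inequality gives
$$\mathbb E\Phi=\mathbb E\Phi'+O(d\,\theta_0^{1/R}),\qquad\mathbb E\Phi'^2=O(d).$$
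We split $\mathbb E\Phi'$ according to the number of jumps on the thick tree.

- Two or more jumps occur with probability $O(d^{3/2})$. By Cauchy–Schwarz this case contributes $O(d^{5/4})$.
- With no jump, each factor is $O(d^{3/4})$, because $t\mapsto f^{(t)}(u)$ is Lipschitz on $[0,H+1]$. This case contributes $O(d^{3R/4})$.
- Exactly one jump, at $g$ and to $u'$, has probability density $\mathcal L(u,u')(1+O(d^{3/4}))$. The factor for $f$ is then $\pm\theta(g)(f(u')-f(u))+O(d^{3/4})$, with the same sign in all factors. As $R$ is even, this case contributes $\Gamma(u)J+O(d^{3/2})$, where $J=\int_{\text{thick}}\theta^R\ge d$.

The number $J$ does not depend on $u$. So (11) gives
$$|\mathbb E^xU-\mathbb E^yU|\ge|\Gamma(x)-\Gamma(y)|-o(1)\qquad(d\to0),$$
uniformly in the tree and in $A$. Choosing $d_*$ small completes (6).

**(D) Distant clades: $d\ge d_*$.** By symmetry, assume that $t=\operatorname{dist}(o,z)\in[d_*/2,H]$. By Lemma 3(i) and compactness, some product $\varphi=f_1\cdots f_j$ with $j\le r$ satisfies $|P_t\varphi(x)-P_t\varphi(y)|\ge c_0$. Here $c_0>0$ is independent of $t$ and $A$.

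Let $U$ be the statistic (4) for these checksums, with $z$ in the role of $o$ and $p_v=w_v/W(z)$. By (7) and (8), both $I_2$ and $\max_vp_v$ are at most $K/A$. Given $X_z=u$, Lemma 5 yields
$$\|M(f_i)-f_i(u)\|_2\lesssim(K/A)^{1/2},\qquad\text{and hence}\qquad\big|\mathbb E[U\mid X_z=u]-\varphi(u)\big|\lesssim(K/A)^{1/2}.$$
For the second bound we also used that all moments of $M(f_i)$ are $\lesssim1$.

Starting instead from $X_o=u$, we obtain $|\mathbb E^uU-P_t\varphi(u)|\lesssim(K/A)^{1/2}$ and $\mathbb E^uU^2\lesssim\omega^{-r}$. Choose $A$ so large that the first quantity is at most $c_0/4$ for $u=x$ and $u=y$. Then (6) holds. ∎

### 4.3 Reconstructing the root

*Proof of Theorem 2(i).* Fix $x\neq y$ and take $K$ from Proposition 1. In the extended tree, let $L(w)$ be the length of the subtree
$$T_w=\{g:\ell_g\le s,\ W(g)\ge w\}.$$
We have
$$\int_0^1(2K+1)w^{2K}L(w)\,dw=\int_{\{\ell_g\le s\}}(W\wedge1)^{2K+1}\ge c\,\Lambda_{2K+1}(\rho,s),$$
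where $\Lambda$ refers to the original tree. So some $w\in(0,1]$ satisfies $w^{2K}L(w)\ge c\,\Lambda_{2K+1}(\rho,s)$. We may assume that $L(w)\ge2$, since otherwise the bound (12) below is trivial.

We now pair some of the tips of $T_w$. Choose a uniformly random set of tips of even size. If some but not all tips lie below a point, the number of chosen tips below it is odd with probability $1/2$. The remaining points form a path of length at most $s$. Hence, for some even set, the points with an odd count have total length at least $L(w)/4$.

Pair the tips of this set so as to minimize the total distance. The connecting paths are edge-disjoint, since two overlapping paths could be re-paired more cheaply. They cover every point with an odd count. Their lengths $d_i$ therefore satisfy $\sum_id_i\ge L(w)/4$.

Let $U_i$ be the statistic of Proposition 1 for the $i$-th pair. The subtrees consisting of a path and the two clades below its ends are edge-disjoint. Apply Lemma 4 with $\alpha_i=d_i/\sum_kd_k$ and $\sigma_i^2=1/(d_iw^{2K})$, so that
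$$\sum_i\alpha_i^2\sigma_i^2\le\frac{4}{w^{2K}L(w)} .$$
The centers $\sum_i\alpha_im_i(x)$ and $\sum_i\alpha_im_i(y)$ differ by at least $1$. We test $x$ against $y$ by comparing $\sum_i\alpha_iU_i$ with their midpoint. By Markov's inequality, both error probabilities are at most
$$Cs+C\Lambda_{2K+1}(\rho,s)^{-1/2}. \tag{12}$$

Finally, choose a finite set of sequences of $\Pi$-measure at least $1-\varepsilon$. Test all pairs from it, and output the sequence that wins all its tests, if there is one. Since $\Lambda_K$ is nonincreasing in $K$, a union bound proves the claim with the largest exponent used. ∎

*Proof of Theorem 1: sufficiency.* Let $\mathcal F$ be the completed $\sigma$-field generated by all leaf states of the limit tree. Fix a point $g$ of the core.

We first show that $f(X_{g'})$ is $\mathcal F$-measurable for every checksum $f$ and every $g'\in[\rho,g)$. Take the segment of $[g',g]$ of small length $s$ that starts at $g'$, and cut it into $m$ pieces. No piece is quiet. So from each we can choose finitely many hanging leaves whose total weight after extension lies in $[1/2,1]$.

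For piece $i$, let $U_i=\sum_vp_v\xi_v(f)$, where the $p_v$ are the normalized weights and the top of the piece plays the role of $o$. By Lemma 5(iii) with $j=1$, Lemma 4 applies with $m_i=f$ and $\sigma_i=1$. Since $X_{g'}$ has law $\Pi$,
$$\mathbb E\Big|\frac1m\sum_iU_i-f(X_{g'})\Big|\le C(s+m^{-1/2}).$$
Averaging out the simulated extensions does not increase this error. Letting $m\to\infty$ and $s\to0$ proves measurability.

Almost surely the process has finitely many jumps on $[\rho,g]$ and none at its ends, and each jump changes $\mathbf c$. Using a countable dense set of points $g'$, we see that the list of successive values of $\mathbf c$ along $[\rho,g]$ is $\mathcal F$-measurable. By repeated use of Lemma 2, this list and $X_g$ determine $X_\rho$.

If the core contains a leaf, take $g$ to be that leaf. Then $X_\rho$ is $\mathcal F$-measurable.

Otherwise fix $\varepsilon>0$, take $K$ and $C$ from Theorem 2(i), and choose $s\le1$ with $Cs\le\varepsilon$. Pick $g$ in the core with $\Lambda_K(g,s)=\infty$. The part of $T^k$ below $g$ is an $H$-radiation with a stationary root, and measuring depths from $g$ only increases its weights. By monotone convergence and Theorem 2(i), its error is at most $3\varepsilon$ for large $k$. So $X_\rho$ agrees with an $\mathcal F$-measurable variable with probability at least $1-3\varepsilon$. As $\varepsilon$ is arbitrary, $X_\rho$ is again $\mathcal F$-measurable.

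In both cases, martingale convergence of the posterior probabilities gives $\operatorname{err}(T^k)\to0$. ∎

### 4.4 Root sequences that are hard to distinguish

We now work with the original, unextended trees. Fix $K$, put $\beta=a/(2\kappa)<1/4$, and choose an integer $m$ with $\beta(m+1)\ge K+1$. Define $\delta>0$ by $e^{5\delta(K+1)}=\gamma^{-1/2}$.

Start from the pair $(\mathtt A,\mathtt T)$ and apply the map $(x,y)\mapsto(xy,yx)$ a total of $m$ times. This produces distinct sequences $x,y$ of length $n=2^m$ with
$$S_u(x)=S_u(y)\qquad\text{for all }|u|\le m. \tag{13}$$
Indeed, the identity $S_u(xy)=\sum_{u=u'u''}S_{u'}(x)S_{u''}(y)$ shows that each application extends the agreement to patterns one letter longer.

Consider $n$ labelled items, where item $i$ carries the letter $x_i$. Let $\prec_x$ be uniform among the orderings of the items that spell $x$, and define $\prec_y$ likewise. Under $\prec_x$, a given ordering of a subset of items, spelling $u$, has probability
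$$S_u(x)\prod_\sigma\frac{(N_\sigma(x)-N_\sigma(u))!}{N_\sigma(x)!}.$$
By (13), $\prec_x$ and $\prec_y$ therefore induce the same law on every set of at most $m$ items.

Run the families of the items and of the immortal link down the tree, independently of the orderings. Concatenating the item families in the order $\prec_x$, after the immortal family, gives the process started from $x$. Using $\prec_y$ gives the process started from $y$.

**Lemma 6 (Rearrangement).** *There is $t_1>0$ with the following property. Take finitely many leaves $v$ of an $H$-radiation, each with $t_v:=\ell_v-H-1\ge t_1$. Condition on the families down to depth $H+1$, and set*
$$\Omega=\sum_ve^{-2\kappa t_v}e^{5\delta|X_{\bar v}|}.$$
*Then the conditional laws of the states of these leaves under $\prec_x$ and $\prec_y$ are at total variation distance at most $C(\Omega\wedge1)^{K+1}$.*

*Proof.* We may assume that $0<\Omega<1$.

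**(A) Families almost commute.** For a complex measure $\phi$ on $\mathcal S$, define
$$\|\phi\|_*=\sum_{k\ge0}\gamma^{-3k/4}\Big(\sum_{|u|=k}\frac{|\phi(u)|^2}{\pi(u)}\Big)^{1/2}.$$
This norm is submultiplicative, because the inner norms multiply under concatenation. From (1),
$$\|Q\|_*\le C,\qquad\|G_\sigma-1\|_*\le Ce^{-at},\qquad\|G_\sigma-G_\tau\|_*\le Ce^{-bt}.$$
The commutator identity $[G_\sigma,G_\tau]=[G_\sigma-G_\tau,\,G_\tau-1]$ now gives $\|[G_\sigma,G_\tau]\|_*\le Ce^{-\kappa t}$. This is where $\kappa=a+b$ enters the lower bound.

Choose $t_1$ so that $\|G_\sigma\|_*\le e^\delta$ and $\eta\ge\max\{e^{-\delta},\gamma^{1/2}\}$ for $t\ge t_1$. Write $G_u=G_{u_1}\cdots G_{u_{|u|}}$. For such $t$, telescoping gives
$$\|G_u-1\|_*\le Ce^{2\delta|u|}e^{-at},\qquad\|[G_u,G_{u'}]\|_*\le Ce^{2\delta(|u|+|u'|)}e^{-\kappa t}. \tag{14}$$
Moreover $P_t(u,u')\ge\eta^{|u|}Q(u')\ge e^{-\delta|u|}(1-\gamma)\gamma^{3|u'|/2}\pi(u')$. Hence
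$$\sum_{u'}\frac{|\phi(u')|^2}{P_t(u,u')}\le Ce^{\delta|u|}\|\phi\|_*^2. \tag{15}$$

**(B) Expansion at one leaf.** Let $u^0,u^1,\dots,u^n$ be the families at $\bar v$, with $u^0$ the immortal one, and take $t=t_v$. For an ordering $\prec$, the law of $X_v$ is $QG_{u^0}\prod_\prec G_{u^i}$. Let $P_v$ be this law for the ordering $1<\dots<n$.

Expanding each factor as $1+(G_{u^i}-1)$, we write the law under $\prec$ as
$$P_v+\sum_{J\subset\{1,\dots,n\},\ |J|\ge2}E^\prec_{v,J},\qquad E^\prec_{v,J}=QG_{u^0}\Big(\prod_{i\in J,\,\prec}(G_{u^i}-1)-\prod_{i\in J,\,<}(G_{u^i}-1)\Big).$$
The measure $E^\prec_{v,J}$ has total mass zero and depends only on the ordering of $J$. Passing between the two orderings by adjacent transpositions and using (14), we get
$$\|E^\prec_{v,J}\|_*\le Ce^{2\delta|X_{\bar v}|}e^{-\kappa t_v}e^{-at_v(|J|-2)}. \tag{16}$$

**(C) Cancellation of low degrees.** For $\zeta\in\mathbb C$, define
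$$P^\prec(\zeta)=\bigotimes_v\Big(P_v+\sum_J\zeta^{|J|}E^\prec_{v,J}\Big).$$
At $\zeta=1$ this is the joint law of the leaves under $\prec$.

Let $|\zeta|=\Omega^{-\beta}>1$. Then $|\zeta|e^{-at_v}\le1$, because $\Omega\ge e^{-2\kappa t_v}$. Also $|\zeta|^4\Omega\le1$, because $\beta<1/4$. By (15), (16) and the vanishing masses, the density of $P^\prec(\zeta)$ with respect to $\bigotimes_vP_v$ has squared $L^2$ norm at most
$$\prod_v\Big(1+C|\zeta|^4e^{-2\kappa t_v}e^{5\delta|X_{\bar v}|}\Big)\le e^C.$$
So the $\ell^1$ norm of $P^\prec(\zeta)$ is bounded by a constant on this circle.

The coefficient of $\zeta^k$ in $P^\prec(\zeta)$ is a sum of terms, each depending on the ordering of at most $k$ items. Hence the $\ell^1$-valued polynomial $\mathbb EP^{\prec_x}(\zeta)-\mathbb EP^{\prec_y}(\zeta)$ is divisible by $\zeta^{m+1}$. The maximum principle, applied to the quotient, bounds its norm at $\zeta=1$ by $C\Omega^{\beta(m+1)}\le C\Omega^{K+1}$. ∎

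Set $w_0=e^{-2\kappa(H+1+t_1)}$. A *planted subtree* is a piece of an edge together with everything below its lower end.

**Proposition 2.** *Let $T'$ be a planted subtree of an $H$-radiation, with top at depth at most $H$ and total weight less than $w_0$. Its leaf laws for top states $x$ and $y$ are at total variation distance at most*
$$C_1\int_{T'\cap\{\ell_g\le H+1\}}W^{K+1},$$
*where $C_1$ does not depend on the tree.*

*Proof.* Cut $T'$ at depth $H+1$. For an edge $e$, let $W_e$ be the weight below it. Let $\Delta(e)$ be the distance between the laws of the leaves below $e$ when the process starts from $x$ or from $y$ at the top of $e$. Let $\mathcal E$ be the event that some family changes along $e$. It is independent of the orderings and has probability at most $C\ell_e$.

On $\mathcal E^c$, the state at the bottom of $e$ is still $x$ or $y$. The conditional distance is then at most the sum of $\Delta(e')$ over the child edges $e'$. If $e$ ends at $\bar v$, it is at most $Cw_v^{K+1}$ by Lemma 6.

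By Lemma 6 and Jensen's inequality, the event $\mathcal E$ contributes at most
$$C\,\mathbb E[\Omega^{K+1};\mathcal E]\le CW_e^K\sum_{v\text{ below }e}w_v\,\mathbb E\big[\gamma^{-|X_{\bar v}|/2};\mathcal E\big]\le C\ell_eW_e^{K+1}.$$
The last step applies Lemma 7 after the first jump.

Now sum this recursion over the edges. Each terminal term $w_v^{K+1}$ equals the integral of $W^{K+1}$ along the path to $v$ between depths $H$ and $H+1$. ∎

### 4.5 Impossibility of reconstruction

If the leaf laws for root states $x$ and $y$ are at total variation distance at most $1-c$, then
$$\operatorname{err}(T)\ge c\,\big(\Pi(x)\wedge\Pi(y)\big); \tag{17}$$
see [FR18, Lemma 2].

*Proof of Theorem 2(ii).* Choose $w<w_0$ with $C_1wM\le1/2$, and choose $h_0$ so that all leaf weights are less than $w$. The subtree $T^+=\{\rho\}\cup\{g:W(g)\ge w\}$ has depth at most $H$ and length at most $Mw^{-K}$. So with probability bounded below, no family changes on $T^+$.

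Given this event, the planted subtrees attached to $T^+$ evolve independently from the root state. By Proposition 2, the two conditional leaf laws are at distance at most $C_1wM\le1/2$. Apply (17). ∎

*Proof of Theorem 1: necessity.* Suppose the condition fails. Then the core contains no leaf, and there are $K$ and $s$ such that $\Lambda_K(g,s)<\infty$ for all $g$ in the core. Use this $K$ in Section 4.4. All weights below refer to the limit tree $T$. We will find finitely many quiet segments on which deleting the whole sequence hides the root.

**(A) Isolating the informative parts.** Start with $g=\rho$. Choose $t\in(s/2,s)$ such that $\sum_{z\in\partial T_g(t)}(W(z)\wedge1)^K<\infty$. Only finitely many of these points $z$ have $W(z)\ge w_0$. Repeat the procedure from each such point that lies in the core, and put each such point outside the core into a set $\mathcal Z$. Core points are not leaves and have depth at most $H$. So the procedure stops, and $\mathcal Z$ is finite.

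Let $T^\circ$ be the set of points of depth at most $H+1$ that are not strictly below a point of $\mathcal Z$. Below a point $z$ with $W(z)<w_0$, the sum of $W^K$ at each depth is at most $W(z)^K$. Therefore
$$M:=\int_{T^\circ}(W\wedge1)^K<\infty .$$

Choose $w<w_0$ with $C_1wM\le1/4$ and $C_2w\le1/4$. Here $C_2$ is the constant in step (C), which does not depend on the tree or on $w$.

Every leaf of depth at most $H+1$ has weight at least $w_0$, and so lies below a point of $\mathcal Z$. Each leaf $v$ not below $\mathcal Z$ therefore contributes $w_v^K$ to $M$. Only finitely many of these leaves have $w_v\ge w$, and we add them to $\mathcal Z$. Now every $z\in\mathcal Z$ lies outside the core and has $W(z)\ge w$.

**(B) Choosing the segments.** For each $z\in\mathcal Z$, choose a quiet segment in $[\rho,z]$ at depth at most $H+1$. This is possible because all segments beyond depth $H$ are quiet. Subdividing a quiet segment produces pieces with arbitrarily small hanging weight. We can therefore shrink the chosen segments so that they occupy disjoint depth ranges and have total hanging weight less than $w$.

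No chosen segment lies in a subtree hanging from another, since $W\ge w$ on each of them. Discard every segment that lies below another one.

Let $T^*$ be what remains of $T$ after removing all points below interior points of the retained segments. All leaves of $T$ that lie in $T^*$ have weight less than $w$. Hence
$$T^+=\{\rho\}\cup\{g\in T^*:W(g)\ge w\}$$
is contained in $T^\circ$ and has length at most $Mw^{-K}$. It contains the top of every retained segment.

**(C) Comparing the leaf laws.** Take $k$ so large that $T^k$ contains the segments. Let $\mathcal E$ be the event that no family changes on $T^+\cap T^k$ and that, on each retained segment, the only changes are the deletions of all $n$ items. This event is independent of the orderings, and $\mathbb P[\mathcal E]\ge c_1$ for some $c_1>0$ independent of $k$.

Given $\mathcal E$ and the root state, the leaves of $T^k$ fall into three independent groups.

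1. *Leaves below the lower ends of the segments.* They descend from empty sequences, so they have the same law for $x$ and $y$.

2. *Leaves hanging from the segments.* Their lineages leave the segments with sequences of length at most $n$. By Lemma 7, $\mathbb E[\Omega\mid\mathcal E]\le Cw$ for this group. By Lemma 6, the two laws are at distance at most $C_2w\le1/4$.

3. *The remaining leaves.* They belong to planted subtrees of $T^k$ attached to the closure of $T^+\cap T^k$. Each starts in the root state and has weight less than $w$. Its top has depth at most $H$, since $W$ is constant along each lineage beyond that depth. By Proposition 2, the two laws are at distance at most $C_1wM\le1/4$.

The unconditional leaf laws are thus at distance at most $1-c_1/2$ for all large $k$. By (17), $\operatorname{err}(T^k)$ does not tend to $0$. ∎

### 4.6 Proofs of the corollaries

*Proof of Corollary 1.* In a star the core is $\{\rho\}$ and $\Lambda_K(\rho,s)=s\sum_ie^{-2\kappa Kt_i}$. This gives (i).

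For (ii), suppose first that the total weight is finite. Then every segment is quiet and $\Lambda_1(\rho,s)\le sW(\rho)<\infty$. If the total weight is infinite, split the leaves into infinitely many finite groups of weight at least $1$. Attach each group to its own child of the root, at depth $H$. Then $\Lambda_K(\rho,s)=\infty$ for all $K$ and $s$. ∎

For example, take $t_i=H+1+(\log i)/(2\kappa)$. The clustered tree admits consistent estimators. Keeping one leaf from each clade leaves a star, which by (i) admits none.

*Proof of Corollary 2.* For a star, $\Lambda_K(\rho,s)=sN_ke^{-2\kappa Kh_k}$. This diverges for every $K$ if $(\log N_k)/h_k\to\infty$. Otherwise it is bounded along a subsequence for some $K$.

For any $H$-radiation, $\Lambda_1(\rho,H+1)\le(H+1)N_ke^{-2\kappa h_k}$. If the right side diverges, attach groups of $\lceil e^{2\kappa h_k}\rceil$ leaves as in the previous proof, and attach any leftover leaves to the root. Then $\Lambda_K(\rho,s)\to\infty$ for all $K$ and $s$. Theorem 2 now gives all four implications. ∎

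*Proof of Corollary 3.* Start with a path of length $H$ from $\rho$ to a leaf $v_0$. For each $m\ge1$ and each odd $j<2^m$, attach a leaf of weight $2^{-m}e^{-2\kappa H}$ at the point of depth $j2^{-m}H$. Add these leaves one at a time. Every segment of the path has infinite hanging weight, so the core contains $v_0$.

After $v_0$ is deleted, the core is the half-open path and contains no leaf. For each of its points $g$, we have $\Lambda_2(g,s)\le s(1+\sum_vw_v^2)<\infty$. Apply Theorem 1 to both trees. ∎

## 5 Discussion

At bounded height, one leaf per lineage is enough for consistency [FR18, FR20]. With deep leaves this thinning can be fatal, because the mutations shared within clades are what reveal the finer structure of the root sequence. The rate $\kappa$ arises in two separate ways. It is the decay rate of the checksum in the upper bound, and it controls how quickly family laws come to commute in the lower bound. Their agreement makes the criterion exact.

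Our results have three limitations. First, branch points must have bounded depth. The sufficient condition extends to any tree containing a suitable radiation, but the lower bound does not cover trees that keep branching, such as regular trees of growing height. We do not determine the critical growth rate for those. Second, the estimator runs a tournament among candidate sequences, and we make no claim of computational efficiency. Third, the constants in Theorem 2(i) depend on $\varepsilon$ through the lengths of the candidates, and we have not tracked this dependence.

## A Some properties of the TKF91 edge process

**Lemma 7.**

*(i) For every $q\ge1$, uniformly in $t$,*
$$\mathbb E^u(1+|X_t|)^q\lesssim1,\qquad\mathbb E^u\gamma^{-|X_t|/2}\le C^{|u|+1}.$$
*If $F$ is tame, then $(P_tF)_{t\ge0}$ is tame and $\mathbb E^u|F(X_t)-F(u)|^q\lesssim t$.*

*(ii) The space $\mathcal V_n$ is invariant under $\mathcal L$, and $P_t=e^{t\mathcal L}$ on it. Moreover $\mathcal V_n\mathcal V_m\subset\mathcal V_{n+m}$.*

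*Proof.* (i) By (1), $|X_t|$ is a sum of $|u|+1$ independent family sizes. Each exceeds $k$ with probability at most $\gamma^k$. This gives both moment bounds and the tameness of $P_tF$. The difference $F(X_t)-F(u)$ vanishes unless a jump occurs before time $t$, which has probability at most $Ct(1+|u|)$. Apply the strong Markov property at the first jump.

(ii) Let $u^{-i}$ be $u$ with its $i$-th letter removed, and $u^{i\to\tau}$ be $u$ with that letter replaced by $\tau$. Then
$$\mathcal LS_u=-b|u|S_u+\sum_i\pi_{u_i}\Big(\lambda S_{u^{-i}}+(\lambda+\nu)\sum_\tau S_{u^{i\to\tau}}\Big).$$
The first term counts occurrences that lose a letter by deletion or resampling. The terms with $\nu$ count occurrences created by resampling.

For insertions, consider an occurrence of $u^{-i}$ with $k$ letters in the interval where the missing letter belongs. It offers $k+1$ insertion positions. Summing $k+1$ over all occurrences gives $S_{u^{-i}}+\sum_\tau S_{u^{i\to\tau}}$.

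This proves invariance. Dynkin's formula, justified by (i), gives $P_t=e^{t\mathcal L}$ on $\mathcal V_n$. Finally, $S_uS_{u'}$ counts pairs of occurrences. Grouping the pairs by the union of their positions expresses it as a linear combination of counts of patterns of length at most $|u|+|u'|$. ∎

## B Notation

| Symbol | Meaning |
|---|---|
| $a,\ b,\ \kappa$ | $\mu-\lambda,\ \ \mu+\nu,\ \ 2\mu+\nu-\lambda$ |
| $H$ | bound on the depth of branch points |
| $\ell_g$ | depth of the point $g$ |
| $\bar v$ | ancestor of the leaf $v$ at depth $H+1$ |
| $w_v,\ W(g)$ | $e^{-2\kappa\ell_v}$, and the total weight below $g$ |
| $\Lambda_K(g,s)$ | weighted length within distance $s$ below $g$ |
| $\mathbf c(x)$ | checksums: length, $N_\sigma$ and $D_\sigma$ |
| $S_u(x)$ | number of occurrences of $u$ as a subsequence of $x$ |
| $F^{(t)}$ | $e^{-t\mathcal L}F$ |
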